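# How Much Training Data Does It Take to Solve Inverse Problems on Digital Hardware?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Fono and Kutyniok showed that the reconstruction maps of basis pursuit and the square-root lasso cannot be approximated by Banach–Mazur computable functions of the sampling operator and the measurement. A training algorithm, however, also receives correctly labelled samples, and these carry information that cannot be computed from the operator. We determine how far the barrier extends to this setting. For real basis pursuit with $m\times N$ operators, a finite training set always removes it. For $N>2m$, the size needed in the worst case is $\exp(\Theta(m\log(N/m)))$, even if a teacher chooses the samples. For complex basis pursuit and for the square-root lasso, there are well-conditioned operators for which no finite training set suffices. On average the barrier disappears: $R$ random samples with minimum-norm labels give failure probability at most $1/(R+1)$ in every dimension.

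## I. Introduction

A digital computer sees a real number only through approximations. It can confirm that two numbers differ, but never that they are equal. Many problems of continuous mathematics are non-computable for this reason, and a small amount of side information often repairs them. For instance, an eigenbasis of a symmetric matrix cannot be computed from approximations of its entries, but it can be computed once the number of distinct eigenvalues is supplied (see [16]). A non-computability theorem therefore raises a quantitative question: how much side information is missing?

### A. Deep Learning and Labelled Data

In supervised learning, the side information is the training set. Boche, Fono and Kutyniok [1] consider training a neural network to reconstruct a signal from measurements $y=Ax+e$. The training algorithm receives the sampling operator $A$ and pairs $(y^j,x^j)$, where $x^j$ is a minimizer of basis pursuit or of the square-root lasso for $(A,y^j)$. Their main theorem states that no Banach–Mazur computable function of $(A,y)$ stays close to these minimizers.

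The labels do not enter that theorem, and they can make a difference. The counterexample in [1] is built from a row vector whose largest entries are tied. The difficulty is to find an entry of maximal modulus, and the support of a single non-zero label reveals one. It thus remains open whether the barrier survives informative training data.

### B. Contributions

We study the following question.

> *How many correct labels does a Turing machine need, in addition to arbitrarily accurate access to the sampling operator, in order to compute an accurate reconstruction network?*

For accuracy on the whole unit ball of measurements, and in the worst case over $m\times N$ operators, the answer is as follows.

| | Real data | Complex data |
|---|---|---|
| Basis pursuit | $\exp(\Theta(m\log(N/m)))$ | no finite number |
| Square-root lasso | no finite number | no finite number |

The exponential estimate holds for $m\ge 9$ and $N>2m$ (Theorem IV.1). The other entries hold for all $2\le m<N$ (Theorem IV.2). The lower bounds apply to every choice of samples and labels, and they are proved in the Banach–Mazur sense. Every operator involved has arbitrarily accurate reconstruction networks.

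The main construction is a centrally symmetric polytope with exponentially many types of degenerate vertices. An arbitrarily small perturbation can split the vertices of one type, in either of two ways, while preserving all other types.

We also show that the barrier does not extend to average-case guarantees with minimum-norm labels (Theorem IV.3).

### C. Related Work

Non-computability of these minimizers from inexact input is due to Bastounis, Hansen and Vlačić [2]. Colbrook, Antun and Hansen [3] derived barriers for training. Their training data consist of approximations of the input together with approximate minimizers of the *approximate* problems. Such labels need not approach a minimizer of the true problem. We use the true labels specified in [1].

Other non-computability results for training concern optimal decoders [4] and the recovery of network parameters [5]. Exponential sample lower bounds for uniform accuracy are known when the target is accessible only through samples [6]. In our setting the learner can also read the operator to any precision, so the hard alternatives must be arbitrarily close to one fixed operator. We know of no earlier bounds on the number of true labels needed in this situation.

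Several of our tools are borrowed.

- The reduction from a non-recursive set follows [1], and the use of two input sequences with a common limit goes back to [2], [3].
- Our sample complexity is a local version of the teaching dimension [7].
- Polytopes with many vertices yield query lower bounds for linear programs with unknown constraints [8]. Our perturbation is in the spirit of deformed products [9].
- Piecewise affine selections for polyhedral problems are known [10].
- The exchangeability argument in Theorem IV.3 is standard in conformal prediction [11].

### D. Impact

For three of the four problems in the table, the limitation found in [1] holds however much training data is available. For the fourth, it can be overcome, but only with exponentially many samples. Basis pursuit and the square-root lasso behave alike in [1], and so do real and complex data. Labelled data separates these cases.

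### E. Outline

Section II collects the tools from computability theory. Section III introduces the optimization problems and the training model. Section IV states and proves the results, and Section V discusses their scope.

## II. Preliminaries from the Theory of Computation

We identify $\mathbb C^d$ with $\mathbb R^{2d}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

### A. Computable Functions

A *representation* of $\omega\in\mathbb R^d$ is a sequence of rational vectors whose $\nu$-th term is within $2^{-\nu}$ of $\omega$. A point is *computable* if a Turing machine generates a representation of it. A sequence $(\omega_i)$ is *computable* if one machine generates a representation of $\omega_i$ from $i$.

**Definition II.1.** A function on a set of computable points is *Banach–Mazur computable* if it maps every computable sequence in its domain to a computable sequence.

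Every function that a Turing machine computes from representations has this property.

### B. Semialgebraic Sets and Networks

A point is *algebraic* if its coordinates are algebraic numbers. Algebraic points can be enumerated as a computable sequence. All semialgebraic sets below are defined over the real algebraic numbers. We use the following standard facts [12].

- **(S1)** Sets defined by first-order formulas over the ordered field $\mathbb R$ with algebraic coefficients are semialgebraic. The truth of such sentences is decidable.
- **(S2)** Algebraic points are dense in every such set.
- **(S3)** A semialgebraic set with fibres of dimension at most $d'$ over a base of dimension $d$ has dimension at most $d+d'$. Projections do not increase dimension. A lower-dimensional semialgebraic subset of an affine space is nowhere dense.

A *network* is a feedforward ReLU network with rational weights and biases. Networks can be enumerated and have semialgebraic graphs. They approximate every continuous function uniformly on compact sets [13].

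## III. Inverse Problems

### A. Basis Pursuit and Lasso

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $m<N$. Let $\mathcal O$ be the set of matrices in $\mathbb F^{m\times N}$ of rank $m$, and let $\mathcal Y$ be the closed unit ball of $\mathbb F^m$. Fix rational numbers $\varepsilon\in(0,1)$ and $\lambda>0$. The two reconstruction maps are

$$\Xi_{\rm bp}(A,y)=\operatorname*{argmin}_{x\in\mathbb F^N}\{\|x\|_1:\|Ax-y\|\le\varepsilon\},\tag{bp}$$

$$\Xi_{\rm la}(A,y)=\operatorname*{argmin}_{x\in\mathbb F^N}\ \lambda\|x\|_1+\|Ax-y\|.\tag{la}$$

We write $\Xi$ for either map and $J_{A,y}$ for its objective, with value $+\infty$ at infeasible points. For $\alpha\ge0$, let $\Xi^\alpha(A,y)$ be the set of minimizers of $J_{A,y}+\alpha\|\cdot\|^2$. For $A\in\mathcal O$, this set is non-empty, compact and convex.

**Lemma III.1.** *Let $(A_i,y_i)\to(A,y)$ in $\mathcal O\times\mathbb F^m$ and let $x_i\in\Xi^\alpha(A_i,y_i)$. Then $(x_i)$ is bounded, and its accumulation points lie in $\Xi^\alpha(A,y)$.*

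*Proof.* Take $x\in\Xi^\alpha(A,y)$ and put $\tilde x_i=x+A_i^\dagger(y_i-y-(A_i-A)x)$, where $\dagger$ denotes the pseudoinverse. Then $\tilde x_i\to x$ and $A_i\tilde x_i-y_i=Ax-y$. Hence the upper limit of the optimal values is at most the optimal value at $(A,y)$. This bounds $(x_i)$. Joint lower semicontinuity of the objective gives the second claim. ∎

For basis pursuit we also need the usual optimality conditions. Put

$$\Xi_0(A,w)=\operatorname*{argmin}\{\|x\|_1:Ax=w\},\qquad Q(A)=\{z:\|A^Hz\|_\infty\le1\}.$$

Column $q$ is *tight* at $z\in Q(A)$ if $|(A^Hz)_q|=1$. We say that $z$ *certifies* $x$ for $A$ if $z\in Q(A)$ and $(A^Hz)_q=x_q/|x_q|$ whenever $x_q\ne0$.

**Lemma III.2.** *Let $A\in\mathcal O$.*

1. *We have $x\in\Xi_0(A,Ax)$ if and only if some $z$ certifies $x$. Such a $z$ certifies every element of $\Xi_0(A,Ax)$. If the columns tight at $z$ are linearly independent, then $x$ is the only element.*
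2. *If $\|y\|\le\varepsilon$, then $\Xi_{\rm bp}(A,y)=\{0\}$. A vector $x\neq0$ lies in $\Xi_{\rm bp}(A,y)$ if and only if $y=Ax+\varepsilon z/\|z\|$ for some $z$ certifying $x$.*
3. *The vector $\pi(A,y)=Ax$ is the same for all $x\in\Xi_{\rm bp}(A,y)$. The map $\pi$ is continuous, and $\Xi_{\rm bp}(A,y)=\Xi_0(A,\pi(A,y))$.*

*Proof.* Certification means $A^Hz\in\partial\|x\|_1$. Necessity in 1 and 2 is the Lagrange multiplier rule [14, §28]. In 2, Slater's condition holds because $A$ is onto, and the multiplier is positive because $0\notin\partial\|x\|_1$.

Conversely, let $z$ certify $x$. For every $x'$ we have $\|x'\|_1\ge\operatorname{Re}\langle z,Ax'\rangle$, with equality exactly when $z$ certifies $x'$. This proves 1. If $y=Ax+\varepsilon z/\|z\|$ and $\|Ax'-y\|\le\varepsilon$, then

$$\operatorname{Re}\langle z,Ax'\rangle\ge\operatorname{Re}\langle z,y\rangle-\varepsilon\|z\|=\|x\|_1,$$

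with equality only if $Ax'=Ax$. This proves 2 and, together with Lemma III.1, also 3. ∎

### B. Problem Setting

Fix a rational accuracy $\delta>0$. A *training set of size $R$* for $A$ is a tuple

$$\tau=((y^j,x^j))_{j=1}^R,\qquad y^j\in\mathbb F^m,\quad x^j\in\Xi(A,y^j).$$

For $\mathcal A\subset\mathcal O$, let $T_R(\mathcal A)$ be the set of all such pairs $(A,\tau)$ with $A\in\mathcal A$. By (S1), it is semialgebraic whenever $\mathcal A$ is. A network $\Phi$ is *$\delta$-accurate* for $A$ if

$$\operatorname{dist}(\Phi(y),\Xi(A,y))\le\delta\quad\text{for all }y\in\mathcal Y.$$

As in [1], the input of a training algorithm is given by representations. We allow the algorithm to run forever when the data are uninformative.

**Definition III.3.** A *$\delta$-reliable training algorithm* is a Turing machine with oracle access to a representation of $(A,\tau)\in T_R(\mathcal O)$ that, whenever it halts, outputs a $\delta$-accurate network for $A$. It *succeeds* on $(A,\tau)$ if it halts on every representation of that pair.

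Our lower bounds exclude a weaker form of success.

**Definition III.4.** A training set $\tau$ is *$\delta$-sufficient for $A$ in $\mathcal A$* if there are an open neighbourhood $U$ of $(A,\tau)$ in $T_R(\mathcal A)$ and a Banach–Mazur computable function $\Psi$ on the computable points of $U\times\mathcal Y$ such that, at all these points,

$$\operatorname{dist}\big(\Psi(A',\tau',y),\Xi(A',y)\big)\le\delta.$$

We omit $\mathcal A$ when $\mathcal A=\mathcal O$. The *sample complexity* $S_\delta(m,N)$ is the least $R$ such that every $A\in\mathcal O$ has a $\delta$-sufficient training set of size at most $R$. It is infinite if there is no such $R$.

**Remark III.5.** If a reliable algorithm succeeds on $(A,\tau)$, then $\tau$ is sufficient. To see this, run it on a representation with errors below $2^{-\nu-1}$. The finitely many terms it reads are also valid for all nearby inputs. Its output network is therefore accurate for all of them and can serve as $\Psi$.

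In general, $\Psi$ need not be a network, and it may be tailored to $(A,\tau)$.

## IV. Main Results

We first determine the order of growth of the sample complexity for real basis pursuit.

**Theorem IV.1.** *Consider* (bp) *over $\mathbb R$, and let $\delta<1-\varepsilon$.*

**(a)** *Let $n\ge1$ and $K\ge2$ be integers with $3n\le m$ and $3n(K-1)<N-m$. There is a computable $A^*\in\mathbb R^{m\times N}$ with orthonormal rows for which no training set of size less than $K^{n-1}/n$ is $\delta$-sufficient.*

**(b)** *There is a $\delta$-reliable training algorithm such that every $A\in\mathcal O$ has a training set of size at most $\binom{2N}{\lfloor m/2\rfloor}$ on which the algorithm succeeds.*

For $m\ge3$ and $N>2m$, take $n=\lfloor m/3\rfloor$ and $K=\lfloor(N-1)/m\rfloor$. This gives

$$\frac1{\lfloor m/3\rfloor}\Big\lfloor\frac{N-1}{m}\Big\rfloor^{\lfloor m/3\rfloor-1}\le S_\delta(m,N)\le\Big(\frac{4eN}{m}\Big)^{m/2}.\tag{1}$$

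Hence $\log S_\delta(m,N)=\Theta(m\log(N/m))$ for $m\ge9$ and $N>2m$, with absolute constants. For milder undersampling, $K=2$ still gives a lower bound exponential in $\min\{m,N-m\}$.

In the remaining cases, the sample complexity is infinite.

**Theorem IV.2.** *Let $2\le m<N$. Consider either*

**(a)** (bp) *over $\mathbb C$ with $\delta<1-\varepsilon$, or*

**(b)** (la) *over $\mathbb R$ or $\mathbb C$ with $\delta<1/(2\lambda)$.*

*There is a line segment $\mathcal A\subset\mathcal O$ with a computable endpoint $A^*$ such that every $A\in\mathcal A$ has networks of arbitrarily high accuracy, but no training set is $\delta$-sufficient for $A^*$ in $\mathcal A$. In* (a), *$A^*$ has orthonormal rows. In* (b), *its singular values are $\lambda$ and $\lambda/2$.*

Both lower bounds depend on demanding accuracy at every measurement. Let $g_0(A,y)$ be the element of $\Xi(A,y)$ of least Euclidean norm.

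**Theorem IV.3.** *Consider* (bp) *or* (la) *over $\mathbb R$ or $\mathbb C$. There is a Turing machine that, from any representation of $A\in\mathcal O$ and of samples $(y^j,g_0(A,y^j))_{j=1}^R$, computes a network $\Phi$ with the following property. If $y^1,\dots,y^R,y$ are independent with a common distribution on $\mathcal Y$, then*

$$\|\Phi(y)-g_0(A,y)\|\le\delta$$

*outside an event of probability at most $1/(R+1)$.*

### A. Proof of the Lower Bounds

#### 1) Architecture of the Proof

- Lemma IV.4 reduces insufficiency to finding two families of inputs that approach the same operator and training set but have separated minimizers.
- Lemma IV.5 expresses these conditions for basis pursuit in terms of certificates.
- For Theorem IV.1(a), we construct an operator with many types of degenerate certificates. Each sample accounts for at most one type. We then split a type that the training set has missed.
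- For Theorem IV.2, one perturbation is compatible with all samples at once.

#### 2) Non-Approximability in the Presence of Labels

**Lemma IV.4.** *Let $\mathcal A\subset\mathcal O$ be semialgebraic, let $A^*\in\mathcal A$ be algebraic, and let $R\geq0$. Suppose that for every training set $\tau$ of size $R$ for $A^*$ there are an algebraic $y^*$ with $\|y^*\|<1$ and, for small $t>0$, pairs $(A_t^\pm,\tau_t^\pm)\in T_R(\mathcal A)$ and vectors $y_t^\pm$ such that, as $t\to0$:*

1. *$(A_t^\pm,\tau_t^\pm,y_t^\pm)\to(A^*,\tau,y^*)$;*
2. *$\Xi(A_t^\pm,y_t^\pm)=\{x_t^\pm\}$, where $x_t^\pm\to x^\pm$ and $\|x^+-x^-\|>2\delta$.*

*Then no training set of size $R$ is $\delta$-sufficient for $A^*$ in $\mathcal A$.*

*Proof.* Suppose that $\tau$ is sufficient, with $U$ and $\Psi$ as in Definition III.4. By (S2), we may replace $\tau$ by a nearby algebraic training set for $A^*$. Then $\omega^*=(A^*,\tau,y^*)$ is algebraic.

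Choose rational open balls $V^\pm\ni x^\pm$ at distance greater than $2\delta$ from each other. The sets

$$Z^\pm=\{(A,\tau',y)\in T_R(\mathcal A)\times\mathcal Y:\Xi(A,y)\subset V^\pm\}$$

are semialgebraic and have $\omega^*$ in their closures. By (S1) and (S2), a search through the algebraic points produces computable sequences $\omega_\nu^\pm\in Z^\pm$ with $\|\omega_\nu^\pm-\omega^*\|<2^{-\nu}$. After dropping initial terms, they lie in $U\times\mathcal Y$.

We claim that, for each sign,

$$\inf_\nu\|\Psi(\omega_\nu^\pm)-\Psi(\omega^*)\|=0.\tag{2}$$

Suppose instead that the infimum exceeds a rational $\kappa>0$. Take a machine that halts exactly on a non-recursive set $H\subset\mathbb N$. Put $\hat\omega_i=\omega_\nu^\pm$ if it halts on $i$ after exactly $\nu$ steps, and $\hat\omega_i=\omega^*$ if it never halts on $i$.

The sequence $(\hat\omega_i)$ is computable: after $\nu$ steps we either know $\hat\omega_i$ or know that it is within $2^{-\nu}$ of $\omega^*$. Hence $\|\Psi(\hat\omega_i)-\Psi(\omega^*)\|$ is a computable sequence. It exceeds $\kappa$ on $H$ and vanishes off $H$, so it decides $H$. This contradiction proves (2).

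Each $\Psi(\omega_\nu^\pm)$ is within $\delta$ of $V^\pm$. By (2), $\Psi(\omega^*)$ is within $\delta$ of both balls, which is impossible. ∎

Call a sample $(y^j,x^j)$ *ambiguous* if $\Xi(A^*,y^j)$ has more than one element. Only ambiguous samples need attention in condition 1. For any other sample, we keep $y^j$ and take any label in $\Xi(A_t^\pm,y^j)$. These labels converge to $x^j$ by Lemma III.1.

For basis pursuit, we will start from an algebraic $B\in\mathcal O$ and set

$$W=(BB^H)^{-1/2},\qquad A^*=WB.$$

Then $A^*$ is algebraic and has orthonormal rows. For any $B'\in\mathcal O$, a vector $z$ certifies $x$ for $B'$ exactly when $W^{-1}z$ certifies $x$ for $WB'$, and the tight columns correspond. By Lemma III.2, the samples of $WB'$ with non-zero label are the pairs $(Y(B',x,z),x)$, where $z$ certifies $x\neq0$ for $B'$ and

$$Y(B',x,z)=WB'x+\varepsilon\frac{W^{-1}z}{\|W^{-1}z\|}.$$

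For each ambiguous sample of $A^*$, fix such a vector $z^j$ and call it the *certificate* of the sample. The columns of $B$ tight at $z^j$ are linearly dependent.

We say that $(x,z)$ *persists* along $B_t\to B$ if it is the limit of pairs $(x_t,z_t)$ in which $z_t$ certifies $x_t$ for $B_t$. It *persists uniquely* if, in addition, $\Xi_0(B_t,B_tx_t)=\{x_t\}$.

**Lemma IV.5.** *Consider* (bp) *with $\delta<1-\varepsilon$. Let $\tau$ be a training set for $A^*=WB$, and let $B_t^\pm\to B$. Suppose that:*

1. *for each ambiguous sample, $(x^j,z^j)$ persists along both families;*
2. *there are an algebraic $z$ and non-zero algebraic $x^+,x^-$ with disjoint supports and $Bx^+=Bx^-$, such that $(x^\pm,z)$ persists uniquely along $B_t^\pm$.*

*Then the conditions of Lemma IV.4 hold for $\tau$ with $A_t^\pm=WB_t^\pm$, in any class $\mathcal A$ containing these operators and $A^*$.*

*Proof.* The first assumption and the continuity of $Y$ provide training sets $\tau_t^\pm\to\tau$.

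Multiply $x^\pm$ and their approximants by one positive rational number so that $\delta<\frac12\|x^++x^-\|<1-\varepsilon$. Since the supports are disjoint, $\|x^+-x^-\|=\|x^++x^-\|>2\delta$. The algebraic vector $y^*=Y(B,x^+,z)=Y(B,x^-,z)$ satisfies

$$\|y^*\|\le\tfrac12\|A^*(x^++x^-)\|+\varepsilon<1.$$

The measurements $y_t^\pm=Y(B_t^\pm,x_t^\pm,z_t^\pm)$ converge to $y^*$. By Lemma III.2, they have the unique minimizers $x_t^\pm$. ∎

#### 3) Construction for Real Basis Pursuit

The building block is a three-dimensional polytope with prescribed vertices on its equator. For $k=1,\dots,K$, put

$$v_k=\Big(k/K,\ \sqrt{1-k^2/K^2},\ 0\Big),\qquad E=\{\pm v_1,\dots,\pm v_K\}.$$

**Lemma IV.6.** *There are algebraic $b_{k,s}\in\mathbb R^3$, for $1\le k\le K$ and $1\le s\le3$, such that*

$$P=\{u:|\langle b_{k,s},u\rangle|\le1\text{ for all }k,s\}$$

*is a polytope with the following properties.*

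1. *We have $\langle b_{k,s},v_k\rangle=1$. The points $\pm v_k$ are vertices at which exactly $b_{k,1},b_{k,2},b_{k,3}$ are tight.*
2. *At each point of $P$, the tight vectors are linearly independent.*
3. *A non-empty face of $P$ whose vertices all have third coordinate zero is a single point of $E$.*

*Proof.* Let each $b_{k,s}$ range over the plane $\{b:\langle b,v_k\rangle=1\}$. The resulting affine parameter space has dimension $6K$. Require that each triple $b_{k,1},b_{k,2},b_{k,3}$ be linearly independent and that $|\langle b_{k,s},v_{k'}\rangle|<1$ for $k'\ne k$. These conditions are open, and affinely independent triples near $v_k$ satisfy them. They imply that $P$ is bounded and that property 1 holds.

If $u\notin E$ and $\langle b_{k,s},u\rangle=\pm1$, then $u$ is not a multiple of $v_k$. For fixed $u\notin E$, each such equation therefore confines $b_{k,s}$ to a line. Call a parameter *bad* if four of the vectors satisfy such an equation at some $u\notin E$, or if three do so at some $u\notin E$ with third coordinate zero. By (S3), the bad parameters form a set of dimension at most

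$$\max\{3+(6K-4),\ 2+(6K-3)\}<6K.$$

We can thus choose an algebraic parameter in our open set that is not bad.

Exactly three vectors are then tight at each vertex, and they are independent. The vectors tight at any point of $P$ are also tight at some vertex, which gives property 2. Moreover, every vertex with third coordinate zero lies in $E$. By property 1, no facet contains two points of $E$. Finally, $P$ is three-dimensional and so has a vertex off the equatorial plane. This gives property 3. ∎

*Proof of Theorem IV.1(a).*

**Part 1: The operator.** Put $r=m-3n$. Write points of $\mathbb R^m$ as $z=(u_1,\dots,u_n,\zeta)$, with $u_i\in\mathbb R^3$ and $\zeta\in\mathbb R^r$. We identify the columns of a matrix with linear functionals of $z$.

By the pigeonhole principle, there is an integer $M>0$ for which

$$\mathcal K=\{\mathbf k\in\{1,\dots,K\}^n:k_1+\dots+k_n=M\}$$

has at least $K^{n-1}/n$ elements. Define

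$$\beta_{i,k,s}(z)=\langle b_{k,s},u_i\rangle,\qquad h_i(z)=(u_i)_3,\qquad \ell(z)=\frac KM\sum_{i=1}^n(u_i)_1+\sum_{i=1}^nc_ih_i(z).$$

Choose $c\in\mathbb Q^n$ so that $|\ell|\ne1$ at each vertex of $P^n$ where $(h_1,\dots,h_n)\ne0$. This excludes only finitely many hyperplanes.

The columns of $B$ are the $3nK$ functionals $\beta_{i,k,s}$, the $r$ coordinates of $\zeta$, the functional $\ell$, and as many zero columns as are needed to reach $N$. This is possible because $3nK+r+1\le N$. The matrix $B$ is algebraic and has rank $m$. Let $A^*=WB$.

**Part 2: A type missed by the training set.** Call $z$ *critical of type* $\mathbf k\in\{1,\dots,K\}^n$ if

$$u_i\in\{v_{k_i},-v_{k_i}\}\ \text{ for all }i,\qquad\zeta\in[-1,1]^r,\qquad|\ell(z)|=1.$$

Every $z\in Q(B)$ with linearly dependent tight columns is critical. Indeed, by Lemma IV.6, the tight columns other than $\ell$ are independent. Thus $\ell$ is tight and is a combination of the tight functionals $\beta_{i,k,s}$. It is therefore constant, with value $\pm1$, on the smallest face $F_1\times\dots\times F_n$ of $P^n$ containing $(u_1,\dots,u_n)$. By the choice of $c$, all vertices of each $F_i$ have third coordinate zero. Hence each $F_i$ is a point of $E$.

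Let $\tau$ be any training set for $A^*$ of size less than $K^{n-1}/n$. The certificate of each ambiguous sample is critical and has exactly one type. Fix $\mathbf k\in\mathcal K$ that is not among these types.

**Part 3: The perturbation.** Let $d_i\in\mathbb R^m$ have $i$-th block $(-c_iM/K,0,1)$ and zeros elsewhere. Then

$$\ell(d_i)=0,\qquad h_i(d_i)=1,\qquad h_{i'}(d_i)=0\quad(i'\ne i).$$

Put $h_0=\ell$. Obtain $B_t^\pm$ from $B$ by the replacements

$$\beta_{i,k_i,s}\ \longmapsto\ \beta_{i,k_i,s}-t\,\beta_{i,k_i,s}(d_i)\,h_{i-1}\quad(1\le i\le n,\ 1\le s\le3),\qquad\ell\ \longmapsto\ \ell\mp t\,h_n.\tag{3}$$

The purpose of (3) is to pass a displacement from block to block for as long as the type agrees with $\mathbf k$. The perturbed column $\ell$ registers the displacement only if it reaches the last block.

To verify this, let $z$ be critical of type $\mathbf k'$. Let $p\in\{0,\dots,n\}$ be maximal with $k_i'=k_i$ for all $i\le p$, and set

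$$z_t=z+\ell(z)\sum_{i=1}^pt^id_i.\tag{4}$$

Then $h_i(z_t)=t^i\ell(z)$ for $0\le i\le p$, and $h_i(z_t)=0$ for $i>p$. Consider a column $\beta=\beta_{i,k_i',s}$, which is tight at $z$.

- If $i\le p$, its replacement takes at $z_t$ the value
$$\beta(z)+t^i\ell(z)\beta(d_i)-t\,\beta(d_i)\,t^{i-1}\ell(z)=\beta(z).$$
- If $i>p$ and $k_i'\ne k_i$, neither the column nor the block $u_i$ has changed.
- If $i>p$ and $k_i'=k_i$, then $i-1>p$ by the maximality of $p$. Hence $h_{i-1}(z_t)=0$, and the value is again $\beta(z)$.

The coordinates $\zeta$ are unchanged, and columns that are not tight at $z$ keep modulus below one for small $t$. Finally,

$$(\ell\mp th_n)(z_t)=\begin{cases}\ell(z),&\mathbf k'\ne\mathbf k,\\ \ell(z)(1\mp t^{n+1}),&\mathbf k'=\mathbf k.\end{cases}\tag{5}$$

Thus, if $\mathbf k'\ne\mathbf k$, every vector certified by $z$ for $B$ is certified by $z_t$ for both $B_t^\pm$. This proves the first assumption of Lemma IV.5.

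**Part 4: Two separated minimizers.** Now take $z=(v_{k_1},\dots,v_{k_n},0)$. Since $\mathbf k\in\mathcal K$, we have $\ell(z)=1$, so $z$ is critical of type $\mathbf k$. List the functionals $\beta_{i,k_i,s}$ as $\beta_1,\dots,\beta_{3n}$, and denote their replacements by $\beta_q^t$. For small $t$, both lists are bases of the functionals of $(u_1,\dots,u_n)$.

Write $\ell=\sum_q\gamma_q\beta_q$. Evaluation at $z$ gives $\sum_q\gamma_q=1$, so some $\gamma_{q_0}$ is positive. Define two non-negative vectors:

- $x^+$ has entry $\max\{\gamma_q,0\}$ at column $\beta_q$, and zeros elsewhere;
- $x^-$ has entry $\max\{-\gamma_q,0\}$ at column $\beta_q$, entry $1$ at column $\ell$, and zeros elsewhere.

They are non-zero and algebraic, have disjoint supports, and satisfy $Bx^+=Bx^-$.

By Part 3, $z_t$ lies in $Q(B_t^+)$. Its tight columns are exactly the $\beta_q^t$, each with value $1$. They are independent, so $(x^+,z)$ persists uniquely along $B_t^+$.

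For $B_t^-$, let $\eta_t$ be the vector with $\zeta$-component zero, $\beta_{q_0}^t(\eta_t)=1$, and $\beta_q^t(\eta_t)=0$ for $q\ne q_0$. It converges as $t\to0$, and $(\ell+th_n)(\eta_t)\to\gamma_{q_0}>0$. Put

$$z_t^-=z_t-\frac{t^{n+1}}{(\ell+th_n)(\eta_t)}\,\eta_t.$$

Then $z_t^-\to z$. By (5), the columns $\ell+th_n$ and $\beta_q^t$, $q\ne q_0$, have value $1$ at $z_t^-$. The value of $\beta_{q_0}^t$ is slightly below $1$, and all remaining columns have modulus below $1$. The tight columns are independent, because $\eta_t$ is annihilated by the tight $\beta_q^t$ but not by $\ell+th_n$. Since $x^-$ vanishes at $\beta_{q_0}$, the pair $(x^-,z)$ persists uniquely along $B_t^-$.

Lemmas IV.5 and IV.4 complete the proof. ∎

#### 4) Constructions for Complex Basis Pursuit and the Lasso

*Proof of Theorem IV.2(a).* Let $B(c)$ have the columns

$$e_1,\quad e_2,\quad c(e_1+e_2),\quad e_3,\dots,e_m,$$

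followed by $N-m-1$ zero columns. Put $B=B(1/2)$, $A^*=WB$ and $\mathcal A=\{WB(c):1/2\le c\le1\}$. Minimizers vanish at the zero columns.

We first show that accurate networks exist. Suppose that $\Xi_0(B(c),w)$ contains two distinct points. Their difference is $v=\gamma(c,c,-1,0,\dots,0)$ with $\gamma\ne0$, and one vector $z$ certifies both. For $q\le3$, the entry $v_q$ is therefore a real multiple of the unimodular number $(B(c)^Hz)_q$. Consequently,

$$0=\langle B(c)^Hz,v\rangle=|\gamma|(\pm c\pm c\pm1)$$

for some choice of signs. This forces $c=1/2$.

For $c>1/2$, the reconstruction map is thus single-valued, and it is continuous by Lemma III.1. For $c=1/2$, the triangle inequality shows that $(w_1,w_2,0,w_3,\dots,w_m,0,\dots,0)$ lies in $\Xi_0(B,w)$. Substituting $w=W^{-1}\pi(A^*,y)$ gives a continuous choice of minimizer. In both cases, networks of arbitrarily high accuracy exist.

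Next, the certificate $z$ of an ambiguous sample has dependent tight columns, so the first three columns are tight. Then $|z_1|=|z_2|=|z_1+z_2|/2=1$, which gives $z_1=z_2$.

Put $c_t=1/(2\cos t)$, and let $D_t=\operatorname{diag}(e^{\mathrm it},e^{-\mathrm it},1,\dots,1)$, of size $m$ or $N$ as appropriate. Whenever $z_1=z_2$,

$$B(c_t)^HD_tz=D_tB^Hz.$$

If such a $z$ certifies $x$ for $B$, then $D_tz$ certifies $D_tx$ for $B(c_t)$. Since $c_t>1/2$, the pair $(x,z)$ persists uniquely along $B_t^\pm=B(c_t)$.

This applies to every ambiguous sample. It also applies to $z=e_1+e_2$ with $x^+=(1,1,0,\dots,0)$ and $x^-=(0,0,2,0,\dots,0)$. Lemmas IV.5 and IV.4 therefore give the claim for every $R$. ∎

*Proof of Theorem IV.2(b).* Let

$$A(c)=\lambda\,\big[\operatorname{diag}(c,\tfrac12,\dots,\tfrac12)\ \big|\ 0\big],\qquad\mathcal A=\{A(c):1\le c\le2\},\qquad A^*=A(1).$$

All columns but the first have norm less than $\lambda$, so every minimizer is a multiple of $e_1$. Write $y=(y_1,y')$ and $\xi=\lambda cx_1$. The objective becomes

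$$|\xi|/c+\sqrt{|y_1-\xi|^2+\|y'\|^2}.$$

If $\xi$ is not on the segment $[0,y_1]$, projecting it onto that segment decreases both terms. For $c=c_t=1/\cos t$ with $0<t\le\pi/3$, minimization on the segment gives a unique solution, determined by

$$|y_1-\xi|=\min\{|y_1|,\ \|y'\|\cot t\}.\tag{6}$$

For $c=1$, the only minimizer is $\xi=0$ if $y'\ne0$, and the whole segment is optimal if $y'=0$. Every operator in $\mathcal A$ therefore has a continuous choice of minimizer, and hence arbitrarily accurate networks.

Take $A_t^\pm=A(c_t)$. Let $(y,x)$ be a sample of $A^*$ with $y'=0$; this includes all ambiguous samples. By (6), $x/c_t$ is the unique minimizer for $A(c_t)$ at the measurement

$$y+|y_1-\lambda x_1|\tan(t)\,e_2.$$

These perturbed samples converge to $(y,x)$, which provides $\tau_t^\pm$. Finally, choose a rational $\rho\in(2\lambda\delta,1)$. Apply the same construction to $y^*=\rho e_1$ with $x^+=(\rho/\lambda)e_1$ and $x^-=0$. Lemma IV.4 gives the claim for every $R$. ∎

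### B. Proof of the Upper Bounds

#### 1) Uniform Accuracy for Real Basis Pursuit

*Proof of Theorem IV.1(b).*

**Part 1: The algorithm.** Enumerate all pairs consisting of a network $\Phi$ and a precision $\nu$. Using (S1), decide whether $\Phi$ is $\delta$-accurate for $A'$ whenever $(A',\tau')\in T_R(\mathcal O)$ is within $2^{-\nu}$ of the $\nu$-th input approximation. Output the first network that passes this test.

The algorithm is reliable, because the true input is among the pairs tested. It succeeds whenever one network is $\delta$-accurate throughout a neighbourhood of $(A,\tau)$ in $T_R(\mathcal O)$.

**Part 2: The training set.** Let $A\in\mathcal O$ have columns $a_q$. The polytope $Q(A)$ is polar to $C=\operatorname{conv}\{\pm a_q\}$, which has dimension $m$ and at most $2N$ vertices. By the Upper Bound Theorem [15], the number of vertices of $Q(A)$ is at most

$$\binom{2N-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{2N-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}\le2\binom{2N}{\lfloor m/2\rfloor}.$$

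Choose one vertex $z$ from each antipodal pair. Let $\sigma^z\in\{0,\pm1\}^N$ agree with $A^Tz$ at the tight columns and vanish elsewhere. Let $\tau$ consist of the samples

$$x^z=\rho\sigma^z,\qquad y^z=Ax^z+\varepsilon z/\|z\|,$$

where $\rho>0$ is small enough that all $\|y^z\|<1$. By Lemma III.2, this is a training set of the required size.

Suppose that $(A',\tau')\in T_R(\mathcal O)$ is close to $(A,\tau)$. The label corresponding to $x^z$ then has the signs of $\sigma^z$ on the support of $\sigma^z$. A vector certifying this label for $A'$ therefore certifies everything that $z$ certifies for $A$. Its negative does the same for $-z$. Thus:

$$\text{every vector certified for }A\text{ by a vertex of }Q(A)\text{ has a certificate for }A'.\tag{7}$$

**Part 3: A common network.** Triangulate the boundary of $C$ without new vertices. Write each vertex of $C$ as $\pm a_q$ in one fixed way, and map it to the corresponding $\pm e_q$. Extend linearly over the cone on each simplex.

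This defines a continuous piecewise linear map $f:\mathbb R^m\to\mathbb R^N$ with $f(0)=0$ and $Af(w)=w$. Each simplex lies in a facet of $C$, so each $f(w)$ is certified by a vertex of $Q(A)$. Let $L$ be a Lipschitz constant of $f$.

Assume (7) and $L\|A'-A\|\le1/2$. For $y\in\mathcal Y$, put $w'=\pi(A',y)$, so that $\|w'\|\le2$. The contraction $w\mapsto w'-(A'-A)f(w)$ has a fixed point $w$, which satisfies

$$A'f(w)=w',\qquad\|w\|\le4,\qquad\|w-w'\|\le4L\|A'-A\|.$$

By (7) and Lemma III.2, $f(w)\in\Xi_{\rm bp}(A',y)$. Hence

$$\operatorname{dist}\big(f(\pi(A,y)),\Xi_{\rm bp}(A',y)\big)\le L\|\pi(A,y)-\pi(A',y)\|+4L^2\|A'-A\|.$$

As $A'\to A$, the right side tends to zero uniformly on the compact set $\mathcal Y$. Any network within $\delta/2$ of $f(\pi(A,\cdot))$ on $\mathcal Y$ is therefore $\delta$-accurate throughout a neighbourhood of $(A,\tau)$. By Part 1, the algorithm succeeds. ∎

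#### 2) Accuracy on Average

*Proof of Theorem IV.3.* For $\alpha>0$, let $g_\alpha(A,y)$ be the unique element of $\Xi^\alpha(A,y)$. For rational $\alpha$, this map is semialgebraic, and it is continuous by Lemma III.1. Fix $A$ and put

$$\Delta(\alpha,y)=\|g_0(A,y)\|^2-\|g_\alpha(A,y)\|^2.$$

Suppressing the arguments $(A,y)$, strong convexity gives

$$J(g_0)+\alpha\|g_0\|^2\ge J(g_\alpha)+\alpha\|g_\alpha\|^2+\alpha\|g_0-g_\alpha\|^2.$$

Since $J(g_0)\le J(g_\alpha)$, it follows that

$$\|g_0-g_\alpha\|^2\le\Delta(\alpha,y).\tag{8}$$

Adding the optimality inequalities for two values of $\alpha$ shows that $\Delta(\alpha,y)$ is non-decreasing in $\alpha$. Moreover, $\|g_\alpha\|\le\|g_0\|$ and $J(g_\alpha)\le J(g_0)+\alpha\|g_0\|^2$. Every accumulation point of $g_\alpha$ as $\alpha\to0$ is thus a minimizer of norm at most $\|g_0\|$, and so equals $g_0$. Hence $\Delta(\alpha,y)\to0$.

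The machine enumerates triples consisting of a rational $\alpha>0$, a network $\Phi$ and a precision $\nu$. Using (S1), it tests whether

$$\|x'^j\|^2-\|g_\alpha(A',y'^j)\|^2<\frac{\delta^2}4\quad(1\le j\le R),\qquad\sup_{y\in\mathcal Y}\|\Phi(y)-g_\alpha(A',y)\|\le\frac\delta2$$

hold for all tuples $(A',(y'^j,x'^j)_j)$ with $A'\in\mathcal O$ that are within $2^{-\nu}$ of the $\nu$-th input approximation. It outputs the first network that passes. Some triple passes: choose first $\alpha$ small, then $\Phi$ close to $g_\alpha(A,\cdot)$, and then $\nu$ large.

Write $y^{R+1}=y$. For $1\le i\le R+1$, let $\mathcal E_i$ be the event that some rational $\alpha>0$ satisfies

$$\Delta(\alpha,y^i)\ge\delta^2/4>\Delta(\alpha,y^j)\quad\text{for all }j\ne i.$$

By monotonicity in $\alpha$, these events are pairwise disjoint. By symmetry, they are equally likely, so each has probability at most $1/(R+1)$. If $\|\Phi(y)-g_0(A,y)\|>\delta$, then (8) and the test imply $\mathcal E_{R+1}$, whichever representation was supplied. ∎

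## V. Discussion

### A. Scope of the Results

As in [1], the lower bounds are worst-case statements about operators with ties between minimizers. This is unavoidable. If an operator has a unique minimizer for every measurement, then Lemma III.1 and compactness show that the empty training set is sufficient.

We have also followed [1] in giving the operator, the measurements and the labels by representations. Theorems IV.1 and IV.2 are stated for this model, and their proofs perturb all three. The algorithms in the upper bounds use exhaustive search, and we make no claim about their running time or the size of the networks they produce.

### B. Summary and Outlook

For uniform accuracy, the barrier of [1] extends to arbitrary finite training sets for complex basis pursuit and the square-root lasso. For real basis pursuit, it extends to training sets of size $(N/m)^{\Theta(m)}$ and no further. The reason for the difference is that a real basis pursuit label fixes one of finitely many sign patterns, and nearby valid data must respect that pattern. Phases and lasso residuals can instead vary continuously.

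The estimates in (1) leave one constant open. For large $m$ and $N/m$, the exponent of $N/m$ lies between roughly $m/3$ and $m/2$. Our construction uses two dimensions in each block to select a vertex and a third to transmit the perturbation. We do not know whether the third can be avoided.
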